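# Monotone In-Context Retrieval: The Price of a Corpus That Never Hurts

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context retrieval (ICR) predicts the label of a query from $n$ demonstrations selected from a corpus of size $m$. Zhu et al. (2026) proved that, for a large corpus and margin exponent $\beta$, its excess risk is $O(n^{-(\beta+1)/2})$ plus a bias due to posterior drift. We ask whether this guarantee can be strengthened so that enlarging the corpus never increases the risk. It cannot, even without domain shift. Every retriever and predictor with this property has worst-case excess risk $\Omega(n^{-1/2})$, whatever the value of $\beta$. We construct a learner that attains this order and is monotone for every distribution. We also determine, asymptotically exactly, how far the risk must rise under covariate shift.

## 1 Introduction

In-context retrieval (ICR) has two resources: the number $m$ of labeled examples in the corpus, and the number $n$ that fit in the context of the predictor. The context is fixed by the model, while the corpus keeps growing.

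Zhu et al. (2026) analyze both resources in a nonparametric model of domain adaptation. They show that a majority vote over the $n$ nearest examples attains the fast rate $n^{-(\beta+1)/2}$. They also find that a small corpus can outperform a large one, which they trace to posterior drift. Their risk bound never increases with $m$. This suggests that, once drift is excluded, a suitable retriever could keep the fast rate and never be harmed by more data.

Call a learner *monotone* if its expected risk is nonincreasing in $m$ for every distribution. For learners that read all $m$ labels, monotonicity has no asymptotic cost (Pestov, 2022; Bousquet et al., 2022). We show that a bounded context changes this.

Our analysis has three conclusions. First, the *price of monotonicity*: a monotone learner has excess risk at least $1/(16\sqrt n)$ on problems where nearest-neighbor ICR has exponentially small excess risk. This holds even for multi-round retrieval. Second, the *price is attainable*: retrieving one page of a B-tree and applying a randomized vote gives a monotone learner with limiting excess risk at most $1/\sqrt{2\pi n}$. Third, the *effect of covariate shift*: with density ratio at most $\lambda$, the error of any nearly consistent learner can rise by nearly $\min\{1,\lambda-1\}$, and this value is optimal.

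A designer with a fixed context must therefore choose between fast rates and the assurance that more data is safe.

## 2 Related work

**Retrieval and nearest neighbors.** The guarantee of Zhu et al. (2026) builds on the rates of Chaudhuri and Dasgupta (2014). Cover and Hart (1967) bounded the limiting risk of the $n$-nearest-neighbor rule from above by a concave majorant. The same majorant appears here as a lower bound for all monotone learners. A label budget per query also appears in active local learning (Backurs et al., 2020).

**Monotone learning.** Devroye et al. (1996, Section 6.8) showed that the 1-nearest-neighbor rule is not monotone, and conjectured that no universally consistent rule is. Pestov (2022) refuted the conjecture. Bousquet et al. (2022) then made every classifier monotone at a vanishing cost. Both constructions read an unbounded number of labels and assume that there is no domain shift.

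**When more data hurts.** Viering and Loog (2023) survey nonmonotone learning curves. De Silva et al. (2023) exhibit them for particular methods trained with out-of-distribution data. Our lower bounds concern all learners, with an i.i.d. corpus.

## 3 A statistical framework for growing corpora

### 3.1 ICR as learning with a label budget

Features lie in $\mathbb R^d$ and labels in $\{\pm1\}$. For a distribution $D$, let $\eta_D(x)=D(Y=1\mid X=x)$, and call $g_D=2\eta_D-1$ its *signal*. The corpus $(X_i,Y_i)_{i\le m}$ is i.i.d. from a source $P$. The query-label pair $(X_q,Y_q)$ is drawn independently from a target $Q$.

**Definition 1 (Context size).** A learner has *context size $n$* if it operates as follows. It sees $X_q$, all of $X_1,\dots,X_m$, and an independent random seed. It reads at most $n$ corpus labels, choosing each one on the basis of everything seen so far. It then outputs $\hat f\in\{\pm1\}$.

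This covers similarity-based, diversified and multi-round retrieval, followed by any predictor. The rule may depend arbitrarily on $m$. We write
$$R_m(P,Q)=\mathbb P(\hat f\ne Y_q),\qquad \mathcal E_m(P,Q)=R_m(P,Q)-R_Q^*,$$
where $R_Q^*$ is the Bayes risk, and we omit $Q$ when $Q=P$.

We use three conditions from Zhu et al. (2026).

- *$(\alpha,L)$-smoothness:* for $x$ in the support of $D_X$ and $r>0$, the average of $\eta_D$ over the closed ball $B(x,r)$ is within $L\,D_X(B^o(x,r))^\alpha$ of $\eta_D(x)$. Here $B^o$ is the open ball.
- *$\beta$-margin:* $D_X(|\eta_D-\frac12|<t)\le C_\beta t^\beta$ for all $t>0$.
- *The shift class $\Pi(\varepsilon,\kappa,\lambda)$:* $Q_X\ll P_X$, the ratio $dQ_X/dP_X$ lies in $[1/\lambda,\lambda]$ on the support of $Q_X$, and $g_Pg_Q\ge\kappa g_Q^2$ outside a set of $Q_X$-mass at most $\varepsilon$.

### 3.2 Monotonicity and step distributions

Our lower bounds use one fixed source marginal. Let $\mu$ be the law of $\sum_{j\ge1}3\omega_j4^{-j}$, placed on a coordinate axis, where the $\omega_j\in\{0,1\}$ are independent fair bits. Fixing $\omega_1,\dots,\omega_b$ defines a *block of level $b$*. It has mass $2^{-b}$, diameter $4^{-b}$, and distance at least $2\cdot4^{-b}$ from the other blocks of that level.

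A *step distribution* has marginal $\mu$ and a signal $g$ that is constant on the blocks of some level $b$. We identify it with $g$, and call it *noiseless* if $|g|\equiv1$.

Step distributions satisfy the conditions above. Indeed, if a closed ball about $x$ meets a second block, then the open ball contains the block of $x$. So for all $\alpha>0$ and $\beta\ge0$ we may take
$$L=2^{b\alpha}\max|g|,\qquad\text{and}\qquad C_\beta=(2/h)^\beta\ \text{ if }|g|\ge h>0.\tag{1}$$

**Definition 2 (Monotonicity and rise).** A learner is *monotone* if $R_m(P)$ is nonincreasing in $m$ for every $P$. Its *rise* is
$$\operatorname{Rise}(\hat f)=\sup\{R_{m'}(P)-R_m(P):\ m\le m',\ P\text{ a noiseless step distribution}\}.$$

A monotone learner has zero rise. Our main lower bound uses only this weaker property.

### 3.3 Connections to prior ICR and monotone learning theory

**Zhu et al. (2026).** When $P=Q$ is $(\alpha,L)$-smooth and satisfies the margin condition, their top-$n$ majority vote obeys
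$$\mathcal E_m(P)\le K\,C_\beta\max\{L(n/m)^\alpha,\ n^{-1/2}\}^{\beta+1}\qquad(m\ge2n),\tag{2}$$
with $K=K(\alpha,\beta)$; see their Theorems 1 and 2. The learner does not know $L$ or $C_\beta$. Under shift, their bound acquires an additive $\varepsilon$ and a constant factor.

**Pestov (2022).** Pestov observed that the error of a majority vote is not concave in the label probability, so refining a partition can increase the risk. His rule partitions an ordered copy of the feature space. It avoids the increase by testing labels before each split and by letting the votes grow. We use his observation and his ordering, but a bounded context allows neither remedy.

**Bousquet et al. (2022).** Their Theorem 1.2 converts any learner into a monotone one. The new risk at size $m$ exceeds the old risk at some size in $[m/30-1,m]$ by at most $O(\sqrt{\log m/m})$. Applied to top-$n$ majority, it retains the limiting rate in (2). The obstruction below is therefore due to the bound on labels read.

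## 4 Performance limits for monotone retrieval

We first prove lower bounds without shift, then construct a matching learner, and finally allow covariate shift.

### 4.1 Lower bounds without shift

Let $S_n$ be a sum of $n$ i.i.d. labels with mean $v$, and put $\operatorname{sign}(0)=0$. Define
$$M_n(v)=\mathbb E\operatorname{sign}(S_n),\qquad r_n(v)=\tfrac12\bigl(1-vM_n(v)\bigr).$$
Thus $r_n(v)$ is the risk of a majority vote at a point with signal $v$. Let $\tilde r_n$ be the least concave majorant of $r_n$ on $[0,1]$. Let $\mathcal S_h$ be the set of step distributions with $|g|\equiv h$. Each has Bayes risk $(1-h)/2$.

**Theorem 1 (Lower bound).** *For every $n\ge1$, every $h\in(0,1)$, and every learner with context size $n$,*
$$\operatorname{Rise}(\hat f)+\sup_{P\in\mathcal S_h}\limsup_{m\to\infty}R_m(P)\ \ge\ \tilde r_n(h).$$
*For $h\ge1/(2\sqrt n)$, the right side is at least $\frac{1-h}{2}\bigl(1+\frac1{4\sqrt n}\bigr)$.*

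See Appendix B.1 for the proof. The quantity $\tilde r_n(h)$ is the Cover–Hart bound on the limiting risk of top-$n$ majority over *all* problems with Bayes risk $(1-h)/2$. On $\mathcal S_h$ that rule does far better, with limiting excess risk at most $e^{-nh^2/2}$. A monotone learner must pay the worst-case bound on these easy problems.

The reason is as follows. At one corpus size, a query with a weak signal may be classified correctly thanks to strong examples at a certain distance. To avoid a later rise, the learner must keep reading labels at that distance forever. There are infinitely many distance scales and only $n$ labels to spend.

The rise already occurs when the corpus is a constant multiple of the context.

**Theorem 2 (Rise at linear corpus size).** *Fix $\alpha,\beta,K>0$. There are constants $C$ and $n_1$, depending only on these, with the following property. Suppose a learner with context size $n\ge n_1$ satisfies (2) for every step distribution and all admissible $L,C_\beta$. Then some noiseless step distribution $P$ and some $2n\le m<m'\le Cn$ satisfy*
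$$R_{m'}(P)-R_m(P)\ge\frac1{20\sqrt n}.$$

See Appendix B.2 for the proof.

### 4.2 A monotone learner

We change both the retriever and the vote. Let $n$ be odd; for even $n$, use $n-1$.

**Page retriever.** Fix a Borel injection $\iota:\mathbb R^d\to\mathbb R$ that sends each $x\in[0,1]^d$ to the first time the Hilbert curve visits it. Give each example, and the query, the key $W=(\iota(X),U)$, where $U$ is an independent uniform tie-breaker. Order keys lexicographically.

Start with a single *page*, the whole key space, and insert $W_1,\dots,W_m$ in order. Whenever a page holds $2n+1$ keys, remove their median and split the page into the two open intervals on either side of it. These are the leaves of a B-tree (Bayer and McCreight, 1972). For $m\ge n$, every page holds between $n$ and $2n$ keys. The retriever returns the $n$ earliest examples in the page of the query. For $m<n$, the learner tosses a fair coin.

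**Votes.** A *vote* is an odd function $\varphi:\{\pm1\}^n\to[-1,1]$. On retrieved labels $y$, it predicts $+1$ with probability $(1+\varphi(y))/2$. Let $\psi_\varphi(v)$ be the mean of $\varphi$ on i.i.d. labels with mean $v$. Its *risk function* is $\rho_\varphi(v)=\frac12(1-v\psi_\varphi(v))$.

**Proposition 1 (Concavity criterion).** *With the page retriever and any vote $\varphi$, every $P$ satisfies $R_m(P)\to\int\rho_\varphi(g_P)\,dP_X$. If $\rho_\varphi$ is concave on $[-1,1]$, this learner is monotone. If it is not concave, no monotone learner has these limits on all step distributions.*

See Appendix B.3 for the proof. It remains to find an accurate vote with a concave risk function. Let $\zeta_1^\theta,\dots,\zeta_n^\theta$ be i.i.d. signs with mean $\theta$. The *integrated vote* is
$$\varphi^*(y)=\frac1{1-\gamma_n}\int_0^1\mathbb E\operatorname{sign}\Bigl(\sum_{j=1}^ny_j\zeta_j^\theta\Bigr)d\theta,\qquad \gamma_n=\frac{1}{2^{n+1}}\binom{n+1}{(n+1)/2}\le\sqrt{\frac2{\pi(n+1)}}.$$

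**Theorem 3 (Upper bound).** *The function $\varphi^*$ is a vote, and with the page retriever it gives a monotone learner.*

*(i) For every $P$,*
$$\lim_{m\to\infty}R_m(P)\le\min\Bigl\{\frac{R_P^*}{1-\gamma_n},\ R_P^*+\frac{\gamma_n}2\Bigr\}.$$

*(ii) Let $(P,Q)\in\Pi(\varepsilon,\kappa,\lambda)$, where $Q$ satisfies the $\beta$-margin condition. Suppose $P_X$ is supported on $[0,1]^d$ with density at least $c_0>0$, and $g_P$ is $s$-Hölder with $0<s\le1$. Put $\alpha_P=s/d$. Then for all $m\ge n$,*
$$\mathcal E_m(P,Q)\le\varepsilon+\frac{\gamma_n}\kappa+\frac{C\,C_\beta}{\kappa^{\beta+1}}\Bigl(\frac nm\Bigr)^{\alpha_P(\beta+1)},$$
*where $C$ depends only on $d,s,\beta,c_0$ and the Hölder constant.*

See Appendix B.4 for the proof. Part (ii) has the same drift and corpus terms, up to constants, as the bound of Zhu et al. The context term becomes $n^{-1/2}$, and this change is necessary.

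**Corollary 1 (Price of monotonicity).** *Fix $\alpha>0$, $\beta\ge0$ and $C_\beta\ge4^\beta$. Let $\mathcal P$ consist of the distributions that satisfy the margin condition with these constants and are $(\alpha,L)$-smooth for some $L$. For every $n\ge1$,*
$$\frac1{16\sqrt n}\ \le\ \inf_{\hat f}\ \sup_{P\in\mathcal P}\ \lim_{m\to\infty}\mathcal E_m(P)\ \le\ \frac1{\sqrt{2\pi n}},$$
*where the infimum is over monotone learners with context size $n$.*

Indeed, $\mathcal S_{1/2}\subset\mathcal P$ by (1), so Theorem 1 gives the left inequality. Theorem 3(i) gives the right one. Without monotonicity, (2) gives $O(n^{-(\beta+1)/2})$ on the same class.

### 4.3 Covariate shift

Let $\operatorname{Rise}_\lambda(\hat f)$ be the supremum of $R_{m'}(P,Q)-R_m(P,Q)$ over $m\le m'$ and over $(P,Q)\in\Pi(0,1,\lambda)$ with $\eta_P=\eta_Q$. Let $\delta(\hat f)$ be the supremum of $\limsup_m\mathcal E_m(P)$ over step distributions.

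**Theorem 4 (Rise under covariate shift).** *For every $\lambda\ge1$ and every learner, including those that read all $m$ labels,*
$$\operatorname{Rise}_\lambda(\hat f)\ge\min\{1,\lambda-1\}-8\sqrt{\delta(\hat f)}.$$
*Noiseless, smooth pairs suffice for this bound. Conversely, every monotone learner has $\operatorname{Rise}_\lambda(\hat f)\le\min\{1,\lambda-1\}$.*

See Appendix B.5 for the proof. Three special cases show what this means.

- **Consistent learners** have $\delta=0$. The smallest possible rise among them is exactly $\min\{1,\lambda-1\}$, attained by Pestov's rule. The conjecture of Devroye et al. thus becomes true when any $\lambda>1$ is allowed.
- **The learner of Theorem 3** has $\delta\le\gamma_n/2$. Its rise is within $O(n^{-1/4})$ of the same value.
- **Top-$n$ majority** has $\delta=O(n^{-1/2})$, by (2) with $\beta=0$. Covariate shift changes only the constant in its risk bound. Yet at $\lambda=2$, its error can climb from $O(n^{-1/4})$ to $1-O(n^{-1/4})$ before converging.

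## 5 Examples

**Example 1: a rise for top-$n$ majority.** Let $g=1/(2\sqrt n)$ on one block of level 2, and $g=1$ elsewhere. Take $m=2n$. By Hoeffding's inequality, the weak block holds at most $3n/4$ examples, except with probability $e^{-n/16}$. Every context then has at least $n/4$ labels that are surely positive, and the vote is positive except with probability $e^{-n/24}$. As $m\to\infty$, a query in the weak block retrieves only weak examples. Using (4) below,
$$\mathcal E_{2n}\le2e^{-n/24},\qquad \lim_{m\to\infty}\mathcal E_m\ge\frac1{32\sqrt n}.$$

**Example 2: small contexts.** For $n=1$, the integrated vote copies the retrieved label, and Theorem 1 holds with equality. For $n=3$, it follows a unanimous context, and follows a two-to-one majority with probability $4/5$. Its risk function is $(5-6v^2+v^4)/10$, and its limiting risk is at most $\frac85R_P^*$.

## 6 Conclusions & Limitations

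With context size $n$, the best excess risk compatible with monotonicity in the corpus size is $\Theta(n^{-1/2})$. The fast rates of ICR therefore force a larger corpus to be harmful in some cases, even when its labels come from the target distribution.

Our upper and lower bounds differ by a constant factor, and our monotone learner is randomized. Theorem 3(ii) assumes more than $(\alpha,L)$-smoothness. The lower bounds allow arbitrary finite $L$, as the guarantee (2) does. In Theorem 2 the constant $C$ is very large, and both risks are close to $1/2$. Finally, Definition 1 excludes retrievers trained on all the corpus labels.

# Appendix

## A Two indistinguishability lemmas

Write $\nu_v$ for the law of a label with mean $v$. For $v\in[0,1]$, majority is the likelihood ratio test between $\nu_v^{\otimes n}$ and $\nu_{-v}^{\otimes n}$. Their Hellinger affinity is $(1-v^2)^{n/2}$, so
$$M_n(v)=\mathrm{TV}(\nu_v^{\otimes n},\nu_{-v}^{\otimes n})\le\sqrt{1-(1-v^2)^n}\le v\sqrt n.\tag{3}$$
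Since $r_n(v)-\frac{1-v}2=\frac v2(1-M_n(v))$, we obtain
$$r_n(v)\ge\frac{1-v}2,\qquad r_n(t)\ge\frac{1-t}2+\frac1{8\sqrt n}\quad\text{for }t:=\frac1{2\sqrt n}.\tag{4}$$

The first lemma says that a finite corpus cannot detect a sufficiently fine random perturbation. It is an instance of the second-moment method (Ingster and Suslina, 2003).

**Lemma 1 (Hidden refinement).** *Let $0\le h<H\le1$. Let $g$ be a random signal that takes independent constant values in $[-H,H]$ on the blocks of level $b$, and let $\bar g=\mathbb Eg$. Suppose $|\bar g|\le h$ on each block where $g$ is not deterministic.*

*Let $\mathbf P_g$ be the joint law of a corpus of size $m$ from $g$, a query $X_q\sim\mu$, and a label $Y'$ with mean $g(X_q)/H$. Put $\tau=(mH^2+1)/(1-h^2/H^2)$. Then*
$$\mathrm{TV}(\mathbb E\mathbf P_g,\mathbf P_{\bar g})\le\tau2^{1-b/2}.$$
*In particular, every learner satisfies $|\mathbb ER_m(g)-R_m(\bar g)|\le H\tau2^{1-b/2}$.*

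*Proof.* Let $g'$ be an independent copy of $g$. Let $u_I$ be the value of $(g-\bar g)(g'-\bar g)$ on block $I$. Sums below run over the nondeterministic blocks.

For $|\bar v|<1$, the likelihood ratios of $\nu_v$ and $\nu_{v'}$ with respect to $\nu_{\bar v}$ have inner product $1+(v-\bar v)(v'-\bar v)/(1-\bar v^2)$. Hence
$$1+\chi^2(\mathbb E\mathbf P_g\,\|\,\mathbf P_{\bar g})=\mathbb E\Bigl[\Bigl(1+2^{-b}\sum_I\frac{u_I}{1-\bar g_I^2}\Bigr)^m\Bigl(1+2^{-b}\sum_I\frac{u_I}{H^2-\bar g_I^2}\Bigr)\Bigr].$$
Each factor is an inner product of likelihood ratios, so it is nonnegative. The expression is therefore at most $\mathbb E\exp(2^{-b}\sum_IZ_I)$, where
$$Z_I=u_I\Bigl(\frac m{1-\bar g_I^2}+\frac1{H^2-\bar g_I^2}\Bigr).$$
The $Z_I$ are independent and centered. Since $|u_I|\le4H^2$, we have $|Z_I|\le4\tau$. Hoeffding's lemma gives $1+\chi^2\le\exp(8\tau^22^{-b})$.

The first claim follows from $\mathrm{KL}\le\log(1+\chi^2)$ and Pinsker's inequality. The second follows from $R_m=\frac12(1-H\,\mathbb E[\hat fY'])$. ∎

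**Noiseless witnesses.** Given any step signal, draw independent values in $\{\pm1\}$, with that signal as their mean, on the blocks of level $b$. Apply Lemma 1 with $H=1$ at two sizes $m,m'$, and let $b\to\infty$. This proves:

> **(N)** If a step distribution satisfies $R_{m'}-R_m>c$, then so does a noiseless step distribution, with the same $m,m'$.

The second lemma says that a bounded context must neglect some scale, however large the corpus is. Let $I_a(x)$ be the block of level $a$ containing $x$.

**Lemma 2 (A neglected scale).** *Let $0=a_0<a_1<\dots<a_J$ be integers, and let $V$ be a random variable in $[0,H]$, where $H\le1$. Attach independent fair signs $\sigma_I$ and independent copies $V_I$ of $V$ to all blocks $I$. Define*
$$g_i(x)=\sigma_{I_{a_{i-1}}(x)}\,V_{I_{a_i}(x)},\qquad i=1,\dots,J.$$
*For every learner with context size $n$ and every $m$, some $i$ satisfies*
$$\mathbb ER_m(g_i)\ge\mathbb Er_n(V)-He^{nH^2}J^{-1/4}.$$

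*Proof.* **Step 1: Choose the scale.** The rings $I_{a_{i-1}}(X_q)\setminus I_{a_i}(X_q)$ are disjoint. Let $N_i$ count the labels read in ring $i$, so that $\sum_iN_i^2\le n^2$. Let $\mathbf P_0$ be the experiment in which all corpus labels are independent fair coins. Choose $i$ with $\mathbf E_0N_i^2\le n^2/J$.

**Step 2: Erase that ring.** Let $\mathbf P$ be the joint law of $g_i$, the features, the query, the seed and the labels read, in the true experiment. Let $\tilde{\mathbf P}$ be the corresponding law when labels in ring $i$ are replaced by fair coins. Extend $\mathbf P_0$ by an independent draw of $g_i$.

The likelihood ratio $\Lambda=d\mathbf P/d\mathbf P_0$ is the product of $1+g_i(X_j)Y_j$ over the labels read. Conditioning on one read at a time gives $\mathbf E_0\Lambda^2\le(1+H^2)^n$. Put $u=nH^2$. By Cauchy–Schwarz,
$$\mathbf EN_i=\mathbf E_0[\Lambda N_i]\le e^{u/2}nJ^{-1/2}.$$
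The chain rule and the inequality $\mathrm{KL}(\nu_v\|\nu_0)\le v^2$ give $\mathrm{KL}(\mathbf P\|\tilde{\mathbf P})\le H^2\,\mathbf EN_i$. By Pinsker's inequality,
$$\mathrm{TV}(\mathbf P,\tilde{\mathbf P})\le\sqrt{u/2}\;e^{u/4}J^{-1/4}\le e^uJ^{-1/4}.$$

**Step 3: Bound the remaining information.** Write $g_i(X_q)=\sigma_qV_q$. Under $\tilde{\mathbf P}$, condition on the features, the query, the seed, all the $V_I$, and all signs other than $\sigma_q$.

The only labels whose law depends on $\sigma_q$ lie in $I_{a_i}(X_q)$. They are i.i.d. with mean $\sigma_qV_q$, and at most $n$ of them are read. The learner can thus be simulated from $n$ such labels and independent randomness. By (3), the conditional mean of $\hat f\sigma_q$ is at most $M_n(V_q)$. Hence
$$\tilde{\mathbf E}[\hat fg_i(X_q)]\le\mathbb E[VM_n(V)].$$

**Step 4: Combine.** We have $\mathbb ER_m(g_i)=\frac12(1-\mathbf E[\hat fg_i(X_q)])$ and $|\hat fg_i|\le H$. Replacing $\mathbf P$ by $\tilde{\mathbf P}$ changes this expression by at most $H\cdot\mathrm{TV}(\mathbf P,\tilde{\mathbf P})$. ∎

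## B Proofs

### B.1 Proof of Theorem 1 (lower bound)

Let $\bar R=\sup_{P\in\mathcal S_h}\limsup_mR_m(P)$, and fix $\xi>0$. Choose $V\in[0,1]$, taking at most two values, with $\mathbb EV=h$ and $\mathbb Er_n(V)=\tilde r_n(h)$. Take $H=1$, and take $J$ with $e^nJ^{-1/4}\le\xi$.

**Step 1: Each scale is learned at some corpus size.** Put $a_0=0$, and suppose $a_{i-1}$ has been chosen. Only finitely many members of $\mathcal S_h$ are constant on the blocks of level $a_{i-1}$. Choose $m_i$ at which all of them have risk at most $\bar R+\xi$.

Next choose $a_i>a_{i-1}$ so large that the risk bound in Lemma 1, at size $m_i$, is at most $\xi$. Given the signs, the mean of $g_i$ is one of those members of $\mathcal S_h$. Therefore
$$\mathbb ER_{m_i}(g_i)\le\bar R+2\xi\qquad(i=1,\dots,J).$$

**Step 2: Some scale is later neglected.** Take $m'>\max_im_i$. Lemma 2 gives an $i$ with $\mathbb ER_{m'}(g_i)\ge\tilde r_n(h)-\xi$. Some realization of $g_i$ then has
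$$R_{m'}-R_{m_i}\ge\tilde r_n(h)-\bar R-3\xi.$$
By (N), $\operatorname{Rise}(\hat f)$ is at least this large. Let $\xi\to0$.

**Step 3: Evaluate the majorant.** Suppose $h\ge t$. Concavity, $r_n(1)=0$ and (4) give
$$\tilde r_n(h)\ge\frac{1-h}{1-t}\,r_n(t)\ge\frac{1-h}2+\frac{1-h}{8\sqrt n}.\qquad∎$$

### B.2 Proof of Theorem 2 (linear corpus size)

**Step 1: Choose constants independent of $n$.** Put $\xi=1/300$. Choose $A\ge1$ with $K(2/A)^\beta\le\xi$, and then $J$ with $2Ae^{4A^2}J^{-1/4}\le\xi$. Starting from $a_0=0$, define
$$c_i=\lceil2^{a_{i-1}+1}A^{1/\alpha}\rceil,\qquad\tau_i=\tfrac43(4A^2c_i+1),$$
and choose $a_i>a_{i-1}$ with $2A\tau_i2^{1-a_i/2}\le\xi$. Let $C=c_J+1$ and $n_1=\lceil4A^2\rceil$.

For $n\ge n_1$, put $h=A/\sqrt n$, $H=2h\le1$ and $m_i=c_in$. Let $V$ equal $t$ or $2h-t$ with equal probability.

**Step 2: The earlier risk.** Consider a member of $\mathcal S_h$ that is constant at level $a_{i-1}$. By (1), it has $L=h2^{\alpha a_{i-1}}$ and $C_\beta=(2/h)^\beta$. Then $L(n/m_i)^\alpha\le n^{-1/2}$. So (2) bounds its excess risk at size $m_i$ by $K(2/A)^\beta n^{-1/2}\le\xi/\sqrt n$. Lemma 1, applied conditionally on the signs with $\tau=\tau_i$, gives
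$$\mathbb ER_{m_i}(g_i)\le\frac{1-h}2+\frac{2\xi}{\sqrt n}.$$

**Step 3: The later risk.** At $m'=Cn$, Lemma 2 and (4) give an $i$ with
$$\mathbb ER_{m'}(g_i)\ge\frac{1-h}2+\frac1{16\sqrt n}-\frac\xi{\sqrt n}.$$
Since $\frac1{16}-3\xi>\frac1{20}$, some realization has a rise exceeding $1/(20\sqrt n)$. Apply (N). ∎

### B.3 Proof of Proposition 1 (concavity criterion)

Keys have an atomless law, so they are almost surely distinct and all pages have positive mass. For a page $T$, let $G(T)=\mathbb E_P[Y\mid W\in T]$.

**Step 1: Retrieved labels are conditionally i.i.d.** As each key is inserted, reveal only its page. At each split, also reveal the index and key of the median, and the side on which every other key of that page falls. We claim that, given this history, the unremoved pairs $(W_i,Y_i)$ are independent, each with its original law conditioned on its current page.

Revealing the page of a new key preserves this property. At a split, the $2n+1$ pairs in the page are i.i.d. Given the index and key of the median, the revealed event is a product of one-sided constraints on the other $2n$ keys. They therefore remain independent, each conditioned on its new page. The claim follows by induction.

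The history determines which indices are returned from a page $T$. Their labels are thus conditionally i.i.d. with mean $G(T)$.

**Step 2: A martingale.** Let $G_m$ be $G$ evaluated at the page of the query after $m$ insertions. Given the history and that page, $Y_q$ has mean $G_m$ and is independent of the retrieved labels. Hence
$$R_m(P)=\mathbb E\rho_\varphi(G_m)\qquad(m\ge n).\tag{5}$$
Condition on the entire sequence of corpus keys. The pages form a refining sequence of finite partitions, so $G_m=\mathbb E[g_P(X_q)\mid\text{page at time }m]$ is a bounded martingale.

If $\rho_\varphi$ is concave, Jensen's inequality shows that (5) is nonincreasing. Also, $\rho_\varphi$ is even, so concavity gives $\rho_\varphi\le\rho_\varphi(0)=\frac12$. This covers the transition from $m<n$.

**Step 3: The limit.** Let $F$ be the distribution function of $W$ in the lexicographic order. Then $F(W)$ is uniform on $[0,1]$, and $\iota(X)$ almost surely equals its quantile function evaluated at $F(W)$. This is the distributional transform (Rüschendorf, 2009).

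The values $F(W_i)$ are almost surely dense, and each page holds at most $2n$ keys. So the largest length of the $F$-image of a page tends to zero. The successive pages of the query therefore determine $F(W_q)$, and hence $X_q$, up to null sets. Lévy's theorem gives $G_m\to g_P(X_q)$ almost surely. Bounded convergence in (5) gives the stated limit.

**Step 4: Necessity of concavity.** Suppose a monotone learner has these limits on step distributions. Let $V\in[-1,1]$ take two values and have mean $v\in(-1,1)$. Let $g^{(b)}$ take i.i.d. values distributed as $V$ on the blocks of level $b$. For fixed $m$, monotonicity and Lemma 1 give
$$\mathbb E\rho_\varphi(V)\le\mathbb ER_m(g^{(b)})\xrightarrow[b\to\infty]{}R_m(g\equiv v).$$
Letting $m\to\infty$ gives $\mathbb E\rho_\varphi(V)\le\rho_\varphi(v)$. ∎

### B.4 Proof of Theorem 3 (upper bound)

**Step 1: Normalization.** For an integer $z$, we have $\frac12(|z+1|-|z-1|)=\operatorname{sign}z$. Thus $\frac d{dv}\mathbb E_v|S_{n+1}|=(n+1)M_n(v)$. Together with the standard identity $\mathbb E_0|S_{n+1}|=(n+1)\gamma_n$, this gives
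$$\int_0^1M_n=1-\gamma_n.$$
The signs $y_j\zeta_j^\theta$ are independent with means $\pm\theta$, and majority is increasing in each coordinate. So the integrand defining $\varphi^*$ lies between $-M_n(\theta)$ and $M_n(\theta)$. Hence $|\varphi^*|\le1$. It is also odd, so it is a vote.

**Step 2: Concavity and part (i).** If the $Y_j$ are i.i.d. with mean $v$, the products $Y_j\zeta_j^\theta$ are i.i.d. with mean $\theta v$. Therefore
$$\Phi(v):=v\psi_{\varphi^*}(v)=\frac1{1-\gamma_n}\int_0^vM_n(w)\,dw.$$
Since $M_n$ is increasing, $\Phi$ is convex and $\rho_{\varphi^*}=(1-\Phi)/2$ is concave. Proposition 1 gives monotonicity. Moreover,
$$1-\Phi(v)=\frac{\int_{|v|}^1M_n}{1-\gamma_n}\le\frac{1-|v|}{1-\gamma_n},\qquad |v|-\Phi(v)\le\int_0^{|v|}(1-M_n)\le\gamma_n.\tag{6}$$
Since $R_P^*=\frac12\int(1-|g_P|)\,dP_X$, integrating (6) proves (i).

**Step 3: Pages are small.** The Hilbert curve is measure preserving, one-to-one off a null set, and $1/d$-Hölder (He and Owen, 2016). Hence $\iota(X)$ has density at least $c_0$ on $[0,1]$, and $\|x-x'\|\le c_d|\iota(x)-\iota(x')|^{1/d}$ on the cube.

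Fix a query $x$ in the cube, and let $G_x$ be $G$ evaluated at its page. For $u\ge1$, put $r=4un/(c_0m)$. Suppose the page contains the key of a point $x'$ in the cube with $|\iota(x')-\iota(x)|>r$. Then one of the two open intervals of length $r$ adjacent to $\iota(x)$ lies in $[0,1]$ and contains at most $2n$ of the $\iota(X_i)$.

The expected count in such an interval is at least $4un$. By Chernoff's bound, the event has probability at most $2e^{-u/2}$. Outside it, $|G_x-g_P(x)|\le C(un/m)^{\alpha_P}$. Integrating this tail bound gives
$$\mathbb E|G_x-g_P(x)|^{\beta+2}\le C(n/m)^{\alpha_P(\beta+2)}.\tag{7}$$

**Step 4: Transfer to the target.** By Step 1 of Appendix B.3, the conditional excess risk at $x$ is
$$\tfrac12|g_Q(x)|\bigl(1-\operatorname{sign}(g_Q(x))\,\psi_{\varphi^*}(G_x)\bigr).$$
Points with $g_Pg_Q<\kappa g_Q^2$ contribute at most $\varepsilon$, and points with $g_Q=0$ contribute nothing. Consider any other $x$.

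If $|G_x-g_P(x)|\le\kappa|g_Q(x)|/2$, then $G_x$ has the sign of $g_Q(x)$ and $|g_Q(x)|\le2|G_x|/\kappa$. By (6), the conditional excess risk is at most $(|G_x|-\Phi(G_x))/\kappa\le\gamma_n/\kappa$.

Put $\Delta=(n/m)^{\alpha_P}/\kappa$. By (7), the complementary event has probability at most $\min\{1,C(\Delta/|g_Q(x)|)^{\beta+2}\}$. On it, the conditional excess risk is at most $|g_Q(x)|$. Split the space into $\{|g_Q|<\Delta\}$ and the shells $\{2^j\Delta\le|g_Q|<2^{j+1}\Delta\}$ for $j\ge0$. The margin condition bounds the total contribution of this event by
$$C\,C_\beta\Delta^{\beta+1}\Bigl(1+\sum_{j\ge0}2^{(j+1)(\beta+1)-j(\beta+2)}\Bigr).$$
The series converges, which proves (ii). ∎

### B.5 Proof of Theorem 4 (covariate shift)

For the lower bound we may assume $\delta(\hat f)<1$. Fix $h\in(0,1)$ with $h^2>\delta(\hat f)$. Let $q_m^\pm(g)$ be the probability of predicting $\pm1$ when the corpus comes from $g$ and $X_q\sim\mu$.

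**Step 1: Refinements preserve predictions.** Let $g$ be a step signal. Let $g^{(b)}$ have independent values in $[-1,1]$, with mean $g$, on the blocks of level $b$. As $b\to\infty$, Lemma 1 gives $\mathbb Eq_m^\pm(g^{(b)})\to q_m^\pm(g)$. Chebyshev's inequality gives $\int g^{(b)}d\mu\to\int g\,d\mu$ in probability.

Suppose a finite sum of these prediction probabilities is less than $c$ at $g$. By Markov's inequality, for large $b$ it is less than $c$ at $g^{(b)}$ with probability bounded away from zero. So some realization keeps the strict inequality and has integral arbitrarily close to $\int g\,d\mu$.

**Step 2: Make the learner reverse its prediction.** Start with $g_1\equiv h$. Choose $m$ with $\mathcal E_m(g_1)<h^2$, so that $q_m^-(g_1)<h$.

Refine $g_1$ using the values $-h$ and $1$, the latter with probability $2h/(1+h)$. Step 1 gives a realization $g_2$ with
$$q_m^-(g_2)<h,\qquad\int g_2\,d\mu>0,\qquad\mu(g_2=1)<2h.$$
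Choose $m'>m$ with $\mathcal E_{m'}(g_2)<h^2$. Predicting $+1$ where $g_2=-h$ costs $h$, so $q_{m'}^+(g_2)<3h$.

Now refine $g_2$ using the values $\pm1$. Step 1 gives a noiseless $g_3$ with
$$q_m^-(g_3)+q_{m'}^+(g_3)<4h,\qquad p:=\mu(g_3=1)>\tfrac12.$$
Let $P$ be this step distribution.

**Step 3: Choose the target.** Put $\lambda'=\min\{\lambda,2\}$. Choose a finite union of blocks $S\supseteq\{g_3=1\}$ with
$$1/\lambda'\le\mu(S)\le2p/\lambda'.$$
If $p\ge1/\lambda'$, take $S=\{g_3=1\}$. If $2p/\lambda'\ge1$, take the whole support. Otherwise the displayed interval lies in $(p,1)$ and contains a dyadic rational, which we reach by adding blocks.

Let $Q=P(\cdot\mid X\in S)$. Then $\eta_Q=\eta_P$, $(P,Q)\in\Pi(0,1,\lambda)$, $Q_X\le2\mu$, and $Q(Y=1)\ge\lambda'/2$. The argument for (1) shows that $Q$ is also smooth. Consequently,
$$R_m(P,Q)\le1-\frac{\lambda'}2+2q_m^-(g_3),\qquad R_{m'}(P,Q)\ge\frac{\lambda'}2-2q_{m'}^+(g_3).$$
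The difference is at least $\lambda'-1-8h$. Let $h\downarrow\sqrt{\delta(\hat f)}$.

**Step 4: The converse.** Let the learner be monotone, and let $\eta_P=\eta_Q$ and $w=dQ_X/dP_X\le\lambda$. Let $e(x)\in[-1,1]$ be the error probability at $x$ for size $m'$, minus that for size $m$. Monotonicity gives $\int e\,dP_X\le0$. Hence
$$\int e\,dQ_X=\lambda\int e\,dP_X-\int(\lambda-w)\,e\,dP_X\le\int(\lambda-w)\,dP_X=\lambda-1.$$
The left side is also at most $1$. ∎
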